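# The price of finite memory in stochastic control with self-exciting processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a log-utility problem in which the agent controls the exposure to an SDE-driven self-exciting process. We assume regular coefficients, jump sizes in a compact subset of $(0,\infty)$, an intensity that decays between events, and subcritical dynamics with a fixed jump size law at high intensity. We consider the least long-run loss per unit time of controls that use only the last $\ell$ time units of the jump process. It is exponentially small, of exact order $\ell^{-1/2}$, or bounded away from zero, according to whether the Lyapunov exponent $\chi$ of the intensity equation is negative, zero or positive. When $\chi>0$, rounding the event times to a grid also causes a loss, which does not vanish with the mesh. Finally, we prove that $\chi<0$ if the jump size law does not depend on the intensity, and we construct examples with $\chi=0$ and $\chi>0$.

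## 1 Introduction

In this paper, we determine how much of the past is needed to control a system driven by a self-exciting process. We do so for a log-utility problem over a long horizon.

Self-exciting processes go back to Hawkes [11]. We use the version of Eyjolfsson and Tjøstheim [8], where the intensity solves $d\lambda_t=\mu(\lambda_t)dt+\beta\,dU_t$ and the law of each jump of $U$ may depend on the current intensity. Eyjolfsson and Dahl [7] recently formulated maximum principles for SDEs driven by such a process. Their Hamiltonian contains $\lambda_t$, which is a function of the whole observed path. Yet in their log-utility application, with a constant terminal weight, the optimal consumption rate does not use the path at all.

We ask how much of this survives when the agent controls the exposure to the jumps. The optimal control then depends on $\lambda_t$. If $\lambda$ is exponentially ergodic, one might still expect a long window of recent events, or finely rounded event times, to be almost as good as the exact history. We show that this can fail.

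Our standing hypothesis is Assumption 1: regular coefficients, jump sizes in a compact subset of $(0,\infty)$, decay between events, and subcriticality with a fixed jump size law at high intensity. It implies exponential ergodicity. Let $\chi$ be the stationary mean of $\mu'(\lambda_t)$. With a window of length $\ell$, the least long-run loss per unit time behaves as follows, for positive constants $c,c_0,\varsigma$.

| | Scalar control, as in [7] | Separate exposure to each jump size |
|---|---|---|
| $\chi<0$ | $O(e^{-c\ell})$ | $O(e^{-c\ell})$ |
| $\chi=0$ | of exact order $\ell^{-1/2}$ | asymptotic to $\varsigma/\sqrt{2\pi\ell}$ |
| $\chi>0$ | at least $c_0\chi$ for every $\ell$ | decreases to $\chi$ |

The last two rows both occur, and they occur only when the jump size law depends on the intensity. Thus the feature that distinguishes the processes of [7, 8] from Hawkes processes can rule out even approximate optimality of finite windows.

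Earlier work gives conditions under which limited memory suffices. Kara and Yüksel [12] prove near-optimality of finite windows under filter stability. Acero et al. [1] bound the loss of policies that compress a Hawkes history into finitely many exponentially weighted sums. The closest negative result we know is due to Sorokin [18], following Straumann and Mikosch [19]. For the EGARCH and VGARCH models, he shows that the usual volatility recursion is consistent when a Lyapunov exponent is negative and inconsistent when it is positive. That result concerns one estimator and excludes exponent zero. Our lower bounds cover every control with the given information, and include exponent zero.

The link between log-utility and information is due to Kelly [14] and Barron and Cover [2]. That a positive exponent acts as an information rate is the idea behind Pesin's formula [17] and the data-rate theorems [13, 16], from which we borrow a change of variables. To our knowledge, the formula with logarithmic error in Theorem 1, the critical law, the lower bounds for scalar controls and the examples are new. We do not determine the best constant $c_0$.

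Section 2 introduces the processes and Section 3 the control problem. In Section 4, we compute the regret caused by an uncertain initial intensity. Section 5 treats windows and rounded event times. Section 6 contains the examples.

## 2 The framework: Self-exciting processes and their Lyapunov exponent

Fix $\lambda_*>0$ and $\beta>0$, and let $D=[\lambda_*,\infty)$. Events occur at times $T_1<T_2<\cdots$ with sizes $Y_1,Y_2,\ldots$. Let $N$ be their counting process, $U_t=\sum_{i\le N_t}Y_i$, and
$$d\lambda_t=\mu(\lambda_t)\,dt+\beta\,dU_t,\qquad \lambda_0\in D. \tag{1}$$
The random measure with atoms $(T_i,Y_i)$ has compensator $\lambda_{t-}\nu(\lambda_{t-},dy)\,dt$, where each $\nu(x,\cdot)$ is a probability law. We write $P_x$ when $\lambda_0=x$, and $P_\eta$ when $\lambda_0$ has law $\eta$.

In [7], the process starts at $\lambda_*$. Lemma 2 of that paper treats the next jump size as known in advance, whereas here it is revealed when the jump occurs. Our proofs use no results from [7].

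**Assumption 1.** There are constants $K>0$, $x_1\in D$ and $\kappa$ such that:

1. $\mu\in C^2(D)$, $|\mu'|\le K$, $|\mu''|\le K$, $\mu(\lambda_*)=0$, and $\mu<0$ on $(\lambda_*,\infty)$.
2. $\nu(x,dy)=f(x,y)m(dy)$, where $m$ is a probability law on $[y_0,y_1]\subset(0,\infty)$, $f>0$, and $|\ln f(x,y)-\ln f(z,y)|\le K|x-z|$.
3. $\kappa>\beta\int y\,m(dy)$, and for $x\ge x_1$ we have $f(x,\cdot)=1$ and $\mu'(x)\le-\kappa$.

This assumption is in force throughout. It covers subcritical exponential Hawkes processes with marks in $[y_0,y_1]$. The letters $c,C$ denote positive constants that may change between lines. Dependence on an initial law or a window length is shown by a subscript.

Put $k_x(y)=k(x,y)=xf(x,y)$. Then $cx\le k(x,y)\le Cx$, and both $k$ and $\ln k$ are Lipschitz in $x$, uniformly in $y$. For positive functions $k,q$ of $y$, define
$$H(k\,|\,q)=\int\Big(k\ln\frac kq-k+q\Big)dm\ \ge0 .$$
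Since $\ln v\le v-1$,
$$H(k_x|k_z)\le\int\frac{(k_x-k_z)^2}{k_z}\,dm\le C\,\frac{(x-z)^2}{z}. \tag{2}$$

For a fixed path $U$, let $\phi_t(x)$ be the solution of (1) started at $x$. Let $\phi^0_t(x)$ be the solution without events, which decreases to $\lambda_*$. Define
$$S_t=\int_0^t\mu'(\lambda_s)\,ds,\qquad M_T=\max_{0\le t\le T}S_t .$$
The map $\phi_t:D\to D$ is increasing, and $\phi_t'(\lambda_0)=e^{S_t}$.

The distance $d_t=|\phi_t(x)-\phi_t(z)|$ does not jump. It satisfies $|\dot d_t|\le Kd_t$ and $\dot d_t\le-\kappa d_t+(K+\kappa)x_1$. With $C_0=1+2(K+\kappa)x_1/\kappa$, this gives
$$e^{-Kt}d_0\le d_t\le e^{Kt}d_0,\qquad d_t\le\max\{C_0,\,e^{-\kappa t/2}d_0\}. \tag{3}$$
If one of the two solutions is $\lambda$, the bound on $\mu''$ also gives
$$d_t\le d_0\exp\Big(S_t+K\int_0^td_s\,ds\Big). \tag{4}$$

We call a law $\eta$ on $D$ *regular* if it has a finite second moment and a density $p$ with $\int\ln^+p\,d\eta<\infty$. The uniform law on any bounded interval, however short, is regular.

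**Lemma 1** (Exponential ergodicity). *The process does not explode, and $E_x[\lambda_t^2]\le e^{-ct}x^2+C$. It has a unique invariant law $\rho$, which is regular, and*
$$\int z^2\,\big|P_x(\lambda_t\in\cdot)-\rho\big|(dz)\le Cx^2e^{-ct}. \tag{5}$$
*The constants depend on $f$ only through $K$ and $x_1$.*

*Proof.* The generator is
$$\mathcal Av(x)=\mu(x)v'(x)+\int\big(v(x+\beta y)-v(x)\big)k(x,y)\,m(dy).$$
For $V(x)=x^2$, Assumption 1.3 gives $\mathcal AV\le-cV+C$. Non-explosion and the moment bound follow by localization.

We use Harris' theorem in the following form [9]. Suppose that a Markov kernel $P$ satisfies $PV\le\gamma V+C$ with $\gamma<1$. Suppose also that $P(x,\cdot)$ dominates a fixed nonzero measure on a set $\{V\le b^2\}$ with $b^2>2C/(1-\gamma)$. Then $P$ is geometrically ergodic in the $(1+V)$-weighted total variation norm, with constants depending only on these data.

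It therefore suffices, for each $b$, to find $t_0\ge1$ and a minorization at time $t_0$ for all $x\le b$. By compactness, there is $\epsilon>0$ such that
$$\phi^0_1(z+\beta y)\le\lambda_*+\beta y-\epsilon\quad\text{for } z\in[\lambda_*,\lambda_*+\epsilon],\ y\in[y_0,y_1].$$
Choose $t_0$ with $\phi^0_{t_0-1}(b)\le\lambda_*+\epsilon$. Paths with a single event $(s,y)$, where $s\in[t_0-1,t_0]$, have density at least $c$ with respect to $ds\,m(dy)$. They end at $\phi^0_{t_0-s}(\phi^0_s(x)+\beta y)$. As a function of $s$, this is uniformly Lipschitz, and its range contains $[\lambda_*+\beta y-\epsilon,\lambda_*+\beta y]$. The image of $ds$ thus dominates a fixed multiple of Lebesgue measure on that interval. Integration in $y$ gives the minorization. Harris' theorem and the moment bound now give (5).

It remains to prove regularity. Let $v'\ge0$ be continuous with compact support. Then $\int\mathcal Av\,d\rho=0$ gives
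$$\int|\mu|v'\,d\rho\le\int v'(x)\,dx\int x\,\rho(dx).$$
Hence $|\mu(x)|\rho(dx)\le C\,dx$. Just after an event, $|\mu(\lambda)|\ge c$. Between events, $\ln|\mu(\lambda_t)|$ has derivative $\mu'(\lambda_t)\ge-K$. Therefore
$$\rho\big(|\mu|<ce^{-Kt}\big)\le P_\rho(N_t=0)\le e^{-\lambda_*t}.$$
So $\rho$ has no atom at $\lambda_*$, and its density $p\le C/|\mu|$ satisfies $\int\ln^+p\,d\rho<\infty$. ∎

**Definition 1** (Lyapunov exponent). We set $\chi=\int\mu'\,d\rho$.

By (5), $|E_x[\mu'(\lambda_t)]-\chi|\le\min\{2K,Cx^2e^{-ct}\}$. Consequently, for all $T$,
$$\big|E_x[S_T]-\chi T\big|\le\int_0^\infty\big|E_x[\mu'(\lambda_t)]-\chi\big|\,dt\le C\ln(2+x). \tag{6}$$

Finally, take the Poisson measure of intensity $dt\,m(dy)$ as a reference. Under $P_x$, the path of $U$ on $[0,T]$ has likelihood (see [5, Chapter VIII])
$$L_T(x)=\exp\Big(\int_0^T(1-\phi_t(x))\,dt\Big)\prod_{T_i\le T}k\big(\phi_{T_i-}(x),Y_i\big). \tag{7}$$

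## 3 The control problem with restricted information

Let $B$ be an independent Brownian motion, and fix $\alpha,\sigma\in\mathbb R$ and a premium rate $a>0$. A *scalar control* is a predictable process $u\ge0$. The state equation is
$$dX_t=X_{t-}\big((\alpha-au_t)\,dt+\sigma\,dB_t+u_t\,dU_t\big),\qquad X_0=1,$$
and the agent maximizes $E[\ln X_T]$. At an event, $\ln X$ jumps by $\ln(1+u_{T_i}Y_i)$. Hence, for integrable $u$,
$$E[\ln X_T]=\Big(\alpha-\frac{\sigma^2}2\Big)T+E\int_0^TG(\lambda_t,u_t)\,dt,$$
where
$$G(x,u)=\int\ln(1+uy)\,k(x,y)\,m(dy)-au .$$
The function $G(x,\cdot)$ is strictly concave and has a maximizer $u^*(x)\le x/a$. Put
$$G^*(x)=G(x,u^*(x))\le Cx^2,\qquad g(x,u)=G^*(x)-G(x,u).$$

An agent who knows $\lambda_0$ and the exact path of $U$ can use the optimal control $u^*(\lambda_{t-})$. Compared with this, the control $u$ loses $E\int_0^Tg(\lambda_t,u_t)\,dt$. We take this non-negative quantity as the definition of the loss for every predictable $u$.

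Including consumption as in [7], with a constant terminal weight $\theta>0$, does not change the picture. By Fubini's theorem, the functional splits into a consumption term and $E\int_0^T(\theta+T-t)G(\lambda_t,u_t)\,dt$.

We also consider *full controls*. These are predictable functions $q_t(y)>0$. An event of size $y$ multiplies $X$ by $q_t(y)$, and the premium rate is $\int(q_t-1)\,dm$. The same calculation shows that $q_t=k_{\lambda_{t-}}$ is optimal, and that the loss is $E\int_0^TH(k_{\lambda_t}|q_t)\,dt$.

**Notation 1.** Suppose that $\lambda_0$ is not observed and has a law $\eta$ with finite second moment. Let $r_\eta(t)$ and $i_\eta(t)$ be the infima of $E_\eta[g(\lambda_t,u)]$ and $E_\eta[H(k_{\lambda_t}|q)]$ over decisions $u$ and $q$ based on $(B,U)$ before time $t$. Put
$$R_\eta(T)=\int_0^Tr_\eta(t)\,dt,\qquad I_\eta(T)=\int_0^Ti_\eta(t)\,dt .$$

Since $B$ is independent and does not enter the losses, we may condition on it. We omit it from the proofs.

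**Lemma 2** (Bayes controls). *Among controls based on $(B,U)$, the least losses on $[0,T]$ are $R_\eta(T)$ for scalar controls and $I_\eta(T)$ for full controls. Moreover, $r_\eta\le i_\eta$, and*
$$I_\eta(T)=E_\eta\Big[\ln\frac{L_T(\lambda_0)}{\bar L_T}\Big],\qquad\bar L_T=\int L_T(x)\,\eta(dx). \tag{8}$$

*Proof.* Let
$$\hat k_t(y)=\bar L_{t-}^{-1}\int k(\phi_{t-}(x),y)L_{t-}(x)\,\eta(dx)$$
be the posterior mean of $k_{\lambda_{t-}}(y)$. The growth rates are affine in $k$. So the infima are attained, for all $t$ at once, by $q_t=\hat k_t$ and by the unique maximizer $\hat u_t\ge0$ of $\int\ln(1+uy)\hat k_t\,dm-au$. Both are predictable.

For $v>0$, we have $k\ln v\le k\ln(k/q)-k+q+q(v-1)$. Take $q=\hat k_t$ and $v=(1+uy)/(1+\hat u_ty)$, and integrate:
$$G(x,u)-G(x,\hat u_t)\le H(k_x|\hat k_t)+(u-\hat u_t)\Big(\int\frac{y\,\hat k_t}{1+\hat u_ty}\,dm-a\Big).$$
The last term is non-positive by the optimality of $\hat u_t$. Hence $r_\eta\le i_\eta$.

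At an event, $\bar L$ is multiplied by $\hat k_{T_i}(Y_i)$. Between events, $\ln\bar L$ has derivative $1-\int\hat k_t\,dm$. Thus
$$\ln\frac{L_T(\lambda_0)}{\bar L_T}=\sum_{T_i\le T}\ln\frac{k(\lambda_{T_i-},Y_i)}{\hat k_{T_i}(Y_i)}-\int_0^T\!\!\int(k_{\lambda_t}-\hat k_t)\,dm\,dt .$$
The terms are integrable because $\hat k\ge c$ and $\lambda$ has bounded second moments. Compensating the sum gives (8). ∎

## 4 A formula for the regret

In this section, we relate the regret to the largest expansion of the flow up to time $T$. We state the result first, and prove it after two lemmas.

**Theorem 1** (The price of an uncertain initial intensity). *Under Assumption 1, there is $c_0>0$, depending only on the process and on $a$, such that for every regular $\eta$ and all $T\ge2$,*
$$E_\eta[M_T]-2\ln T-C_\eta\le I_\eta(T)\le E_\eta[M_T]+3\ln T+C_\eta, \tag{9}$$
$$c_0I_\eta(T-1)-C_\eta\le R_\eta(T)\le I_\eta(T). \tag{10}$$

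### 4.1 Some lemmas

The lower bound in (9) is a change of variables, averaged over the possible times of maximal expansion. The upper bound uses the prior mass of a small neighbourhood, as is usual for Bayes mixtures [6].

**Lemma 3** (Information and expansion). *The bounds (9) hold.*

*Proof.* Let $W$ be the probability law on $D$ with density $w(x)=\lambda_*/x^2$.

For the lower bound, put $n=\lfloor T\rfloor$ and
$$Q(x)=\frac1{n+1}\sum_{j=0}^nw(\phi_j(x))\,\phi_j'(x).$$
This function is determined by the path of $U$, and $\int_DQ\,dx\le1$. If $p$ is the density of $\eta$, the posterior density of $\lambda_0$ is $p_T=pL_T/\bar L_T$. Hence $E_\eta[Q(\lambda_0)/p_T(\lambda_0)]\le1$. By Jensen's inequality and (8),
$$I_\eta(T)\ge E_\eta[\ln Q(\lambda_0)]-\int\ln^+p\,d\eta .$$
Keep only the term of $Q(\lambda_0)$ with the largest $S_j$. Since $\max_{j\le n}S_j\ge M_T-K$,
$$\ln Q(\lambda_0)\ge M_T-K+\ln\lambda_*-\ln(n+1)-\ln\sum_{j\le n}\lambda_j^2 .$$
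By Lemma 1, the last logarithm has mean at most $\ln T+C_\eta$. This proves the lower bound.

For the upper bound, let
$$\varepsilon=\frac{e^{-M_T}}{(4K+1)(T+N_T)} .$$
Take $x\in D$ with $|x-\lambda_0|\le\varepsilon$, and put $d_t=|\phi_t(x)-\lambda_t|$. If $d_s\le2\varepsilon e^{M_T}$ for all $s\le t$, where $t\le T$, then (4) gives $d_t\le e^{1/2}\varepsilon e^{M_T}$. By continuity, $d_t\le2\varepsilon e^{M_T}\le2/(T+N_T)$ on all of $[0,T]$. It follows from (7) that $L_T(x)\ge cL_T(\lambda_0)$.

For $j\ge1$, partition $D$ into intervals of length $e^{-j}$, and let $A_j$ be the one containing $\lambda_0$. With $J=\lceil\ln(1/\varepsilon)\rceil$, we have shown that $\bar L_T\ge c\,\eta(A_J)L_T(\lambda_0)$. For each fixed $j$, $E_\eta[W(A_j)/\eta(A_j)]\le1$. Therefore
$$E_\eta\Big[\frac{W(A_J)}{J^2\eta(A_J)}\Big]\le\sum_{j\ge1}j^{-2}\le2 .$$
Also, $W(A_J)\ge\lambda_*e^{-J}/(\lambda_0+1)^2$. By (8) and Jensen's inequality,
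$$I_\eta(T)\le C-E_\eta[\ln\eta(A_J)]\le E_\eta[J]+2\ln E_\eta[J]+C_\eta .$$
Since $E_\eta[N_T]\le C_\eta T$, we have $E_\eta[J]\le E_\eta[M_T]+\ln T+C_\eta$. Together with $M_T\le KT$, this proves the upper bound. ∎

The feedback $u^*$ need not be injective, so uncertainty about the intensity need not cost anything immediately. The next lemma shows that it does within one unit of time. We use Le Cam's two-point method [15].

**Lemma 4** (No scalar control suits two intensities). *Let $u$ be a scalar control that is a predictable functional of $U$, and put $F(x)=E_x\int_0^1g(\lambda_t,u_t)\,dt$. There is $c>0$, independent of $u$, such that*
$$F(x)+F(z)\ge c\,\frac{(x-z)^2}{z}\qquad\text{whenever }|x-z|\le C_0 .$$

*Proof.* The ratio $x/z$ is bounded above and below, so we may assume $z\le x$.

We first consider high intensities. Let $x_2=1+\max\{x_1,a/y_0\}$ and $\psi(u)=\int\ln(1+uy)\,m(dy)$. For $\xi\ge x_2$, we have $G(\xi,u)=\xi\psi(u)-au$ and $\xi\psi'(u^*(\xi))=a$. Differentiation gives
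$$(G^*)''(\xi)=\frac{\psi'(u^*)^2}{\xi\,|\psi''(u^*)|}\ge\frac{y_0}{y_1\xi}.$$
Indeed, $\psi'$ and $|\psi''|$ are the first two moments of $y/(1+uy)$, whose largest and smallest values have ratio at most $y_1/y_0$. Since $G$ is affine in $\xi$ on this range, for $x_2\le\xi\le\xi'$ and every $u\ge0$,
$$g(\xi,u)+g(\xi',u)\ge G^*(\xi)+G^*(\xi')-2G^*\Big(\frac{\xi+\xi'}2\Big)\ge\frac{y_0(\xi'-\xi)^2}{4y_1\xi'}. \tag{11}$$

Next, we find an event that takes both solutions into this range. Choose $n_0$ with $e^{-K}\beta y_0n_0\ge x_2$, and let
$$A=\{N_{1/2}\ge n_0,\ N_1\le C_1z\}.$$
The intensity is at least $\lambda_*$, and $E_z[N_1]\le Cz$. So for $C_1$ large, $P_z(A)\ge c_1>0$ uniformly in $z$. Since $-K(\xi-\lambda_*)\le\mu(\xi)\le0$, on $A$ we have
$$x_2\le\phi_t(z)\le\phi_t(x)\le Cz\qquad\text{for }t\in[1/2,1].$$

By compensation, (2) and (3),
$$E_z\Big[\ln\frac{L_1(z)}{L_1(x)}\Big]=E_z\int_0^1H\big(k_{\phi_t(z)}\big|k_{\phi_t(x)}\big)\,dt\le C .$$
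The negative part of this logarithm has mean at most $E_z[L_1(x)/L_1(z)]=1$. By Markov's inequality, there is a constant $C_2\ge1$ with $P_z(L_1(z)>C_2L_1(x))\le c_1/2$. Hence the minimum $P_x\wedge P_z$ of the two path laws on $[0,1]$ gives $A$ mass at least $c_1/(2C_2)$.

The control is the same functional of the path under both laws. By (11) and (3),
$$F(x)+F(z)\ge\int_A\int_{1/2}^1\big[g(\phi_t(x),u_t)+g(\phi_t(z),u_t)\big]\,dt\;d(P_x\wedge P_z)\ge c\,\frac{(x-z)^2}z. \qquad ∎$$

### 4.2 Proof of the regret formula

*Proof of Theorem 1.* By Lemmas 2 and 3, only the lower bound in (10) remains.

Suppose first that $\eta$ is supported in an interval of length one, and use the Bayes scalar control. Condition on $U$ up to time $t$, and let $\zeta$ be the conditional law of $\lambda_t$. By (3), $\zeta$ is supported in an interval of length $C_0$. The later increments of $U$ have law $P_\zeta$, and the control is a predictable functional of them. Let $F$ be the corresponding function in Lemma 4. The conditional loss on $[t,t+1]$ is
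$$\begin{aligned}\int F\,d\zeta&=\frac12\iint\big(F(x)+F(z)\big)\,\zeta(dx)\zeta(dz)\\&\ge c_0\iint H(k_x|k_z)\,\zeta(dx)\zeta(dz)\ \ge\ c_0\int H\Big(k_x\,\Big|\int k_z\,\zeta(dz)\Big)\zeta(dx).\end{aligned}$$
The first inequality follows from Lemma 4 and (2), and the second from convexity of $H$ in its second argument. Taking expectations gives $\int_t^{t+1}r_\eta(s)\,ds\ge c_0\,i_\eta(t)$. Integration over $t\in[0,T-1]$ gives $R_\eta(T)\ge c_0I_\eta(T-1)$.

For general $\eta$, write $\eta=\sum_jb_j\eta_j$, where $\eta_j$ is $\eta$ conditioned on $[j,j+1)$. The entropy $\sum_jb_j\ln(1/b_j)$ is finite because $\eta$ has a finite mean. Revealing $j$ can only help the agent, so $R_\eta\ge\sum_jb_jR_{\eta_j}$. On the other hand, $\bar L_T\ge b_j\int L_T\,d\eta_j$ for each $j$, so (8) gives
$$I_\eta\le\sum_jb_jI_{\eta_j}+\sum_jb_j\ln(1/b_j).$$
This proves (10). ∎

## 5 Finite windows and rounded event times

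We now let the process start at the known value $\lambda_*$, as in [7]. The *long-run loss* of a control is the lower limit, as $T\to\infty$, of its loss on $[0,T]$ divided by $T$. The optimal control has long-run loss zero.

**Definition 2** (Restricted controls).

1. A control has *window* $\ell$ if, for $t\ge\ell$, its value is a function of $t$, the past of $B$, and the increments $(U_{t-\ell+s}-U_{t-\ell})_{0\le s<\ell}$. The infima of the long-run losses of such scalar and full controls are denoted by $\delta(\ell)$ and $\Delta(\ell)$.
2. A control has *mesh* $h$ if its value at $t$ is a function of $t$, the past of $B$, and the sequence of pairs $(\lceil T_i/h\rceil,Y_i)$ with $h\lceil T_i/h\rceil<t$.

A window control may not recover older events from $X$ or from its own past values. A control with mesh $h$ has unlimited memory.

**Theorem 2** (The price of finite memory). *Under Assumption 1, for every $a>0$ we have $\delta\le\Delta$, and the following hold.*

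1. *If $\chi<0$, then $\Delta(\ell)\le Ce^{-c\ell}$.*
2. *If $\chi=0$, then $\varsigma^2=\lim_{T\to\infty}\operatorname{Var}_\rho(S_T)/T$ exists and is positive. As $\ell\to\infty$,*
$$\Delta(\ell)\sim\frac{\varsigma}{\sqrt{2\pi\ell}}\qquad\text{and}\qquad\liminf\sqrt\ell\,\delta(\ell)>0 .$$
3. *If $\chi>0$, then $\Delta(\ell)$ decreases to $\chi$, and $\delta(\ell)\ge c_0\chi$ for every $\ell$. Moreover, for every $h>0$, every scalar control with mesh $h$ has long-run loss at least $c_0\chi$, and every full control with mesh $h$ has long-run loss at least $\chi$.*

### 5.1 Some lemmas

**Lemma 5** (Reduction to the stationary law). *We have $\delta(\ell)=r_\rho(\ell)$ and $\Delta(\ell)=i_\rho(\ell)$.*

*Proof.* Consider a decision rule based on $U$ on $[0,\ell)$. Let $F(x)$ be its expected loss rate at time $\ell$ under $P_x$. Fix $b\ge\max\{1,\lambda_*\}$ and put $\Lambda=b+\beta y_1N_\ell$, so that $\lambda_\ell\le\Lambda$ when $\lambda_0\le b$.

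Clip a scalar decision to $[0,\Lambda/a]$, and a full decision to $[c\lambda_*,C\Lambda]$, where $cx\le k\le Cx$. Let $F_b$ be the expected loss rate of the clipped rule. By convexity of the loss in the decision, $F_b(x)\le F(x)$ for $x\le b$. The clipped loss rate is always at most $C(\lambda_\ell^2+\Lambda)$, so $F_b(x)\le C_\ell(x^2+b)$ for all $x$. Hence, for any laws $\eta,\eta'$,
$$\int F_b\,d\eta'\le\int F\,d\eta+C_\ell\Big(b^2\|\eta-\eta'\|_{TV}+\int_{x>b}x^2\,d\eta'\Big). \tag{12}$$

Let $\eta_t$ be the law of $\lambda_t$. By the Markov property, a scalar window control has expected loss rate at least $r_{\eta_t}(\ell)$ at time $t+\ell$. Apply (12) with $(\eta,\eta')=(\eta_t,\rho)$, and let $t\to\infty$ and then $b\to\infty$. By (5), this gives $\delta(\ell)\ge r_\rho(\ell)$.

Conversely, apply the clipped Bayes rule for $\rho$ to every window. Then (12) with $(\eta,\eta')=(\rho,\eta_t)$ and the same limits give $\delta(\ell)\le r_\rho(\ell)$. The proof for full controls is identical. ∎

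**Lemma 6** (The maximal expansion). *If $\eta$ has a finite second moment, then $E_\eta[M_T]=\max\{\chi,0\}\,T+O(\sqrt T)$. If $\chi=0$, then $\varsigma$ exists and is positive, and $E_\eta[M_T]\sim\varsigma\sqrt{2T/\pi}$.*

*Proof.* The variable $\max_{s\le t\le T}(S_t-S_s)$ lies in $[0,KT]$ and differs from $M_T$ by at most $Ks$. Taking $s=C\ln T$ and using (5) gives $E_\eta[M_T]=E_\rho[M_T]+O(\ln T)$. So we may assume $\eta=\rho$.

Let $\Phi(x)=\int_0^\infty(E_x[\mu'(\lambda_t)]-\chi)\,dt$. By (6), $|\Phi(x)|\le C\ln(2+x)$. By the Markov property and Lemma 1,
$$Z_j=S_j-\chi j+\Phi(\lambda_j)-\Phi(\lambda_0)$$
is a martingale with stationary, ergodic, square-integrable increments. In particular, $\varsigma^2$ exists and equals $E_\rho[Z_1^2]$. Since $E_\rho[\max_{j\le T}|\Phi(\lambda_j)|]=O(\ln T)$,
$$E_\rho[M_T]=E_\rho\Big[\max_{0\le j\le T}(\chi j+Z_j)\Big]+O(\ln T).$$
Doob's inequality gives the first claim.

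Let $\chi=0$. The invariance principle for such martingales [3, Section 18] says that $(Z_{\lfloor Tt\rfloor}/\sqrt T)_{t\le1}$ converges in law to $\varsigma$ times a Brownian motion. Doob's inequality makes the maxima uniformly integrable. This gives the asymptotic formula, provided $\varsigma>0$.

If $\varsigma=0$, then $S_j=\Phi(\lambda_0)-\Phi(\lambda_j)$ almost surely for all $j$. Fix a compact set $A\subset(\lambda_*,\infty)$ with $\rho(A)>0$. The event $\{\lambda_0\in A,\ N_j=0\}$ has positive probability. On this event, $\Phi(\lambda_0)-\Phi(\lambda_j)$ is bounded uniformly in $j$, while
$$S_j=\ln\frac{\mu(\phi^0_j(\lambda_0))}{\mu(\lambda_0)}$$
tends uniformly to $-\infty$. This is a contradiction. ∎

The last lemma combines contraction near the diagonal with a way of reaching the diagonal, in the manner of [10].

**Lemma 7** (Contraction). *Let $\chi<0$ and $d_t=\lambda_t-\phi_t(\lambda_*)$. Then $E_\rho[d_t^2]\le Ce^{-ct}$.*

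*Proof.* Until $\lambda$ enters $[\lambda_*,x_1]$, $S$ decreases at rate at least $\kappa$. Applying (6) at the entrance time gives $E_x[S_t]\le-\min\{\kappa,|\chi|\}\,t+C$ for all $x$.

Fix $t_0$ with $\sup_xE_x[S_{t_0}]\le-2$. Since $S_{t_0}$ is bounded, there is $\gamma\in(0,1)$ with
$$\sup_xE_x\big[e^{\gamma(S_{t_0}+1)}\big]\le1-\gamma/2.$$
Choose $\epsilon>0$ with $Kt_0e^{Kt_0}\epsilon\le1$.

Consider the Markov pair $(\lambda_t,\phi_t(z))$, where $z\le\lambda_0$, and write $d_t$ for its difference. Put $V_j=\min\{d_{jt_0},\epsilon\}^\gamma$. If $d_{jt_0}\le\epsilon$, then (3) and (4) show that the conditional mean of $V_{j+1}$ is at most $(1-\gamma/2)V_j$. Otherwise, $V_{j+1}\le\epsilon^\gamma=V_j$. So $V$ is a supermartingale.

Suppose that $d_0\le C_0$, a condition which is preserved by (3). Choose $j_1$ with $C_0e^{-\kappa j_1t_0}\le\epsilon$. Then choose $b$ with $\phi^0_{j_1t_0}(b)\ge x_1$, and $j_2$ with $\phi^0_{j_2t_0}(b+C_0)\le\lambda_*+\epsilon$. There are two cases.

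- If $z\ge b$, both solutions stay above $x_1$ until time $j_1t_0$. Hence $d_{j_1t_0}\le\epsilon$.
- If $z<b$, then with probability at least $c_1=e^{-(b+C_0)j_2t_0}$ there is no event before $j_2t_0$. In that case $d_{j_2t_0}\le\epsilon$.

Let $n=1+\max\{j_1,j_2\}$, and condition at the first $j$ with $d_{jt_0}\le\epsilon$. At that index $V_j\le V_0$, so $E[V_n]\le(1-c_1\gamma/2)V_0$. By iteration and (3), $E[d_t^2]\le Ce^{-ct}$, uniformly over pairs with $d_0\le C_0$.

In general, apply this bound from time $t/2$ on the event $\{d_{t/2}\le C_0\}$. On the complement, (3) gives $d_t\le d_{t/2}\le e^{-\kappa t/4}d_0$, and $d_0$ is square-integrable under $P_\rho$. ∎

### 5.2 Proof of the finite memory theorem

*Proof of Theorem 2.* The functions $\delta$ and $\Delta$ are non-increasing by definition. By Lemmas 2 and 5, $\delta\le\Delta$ and
$$\int_0^T\delta(\ell)\,d\ell=R_\rho(T),\qquad\int_0^T\Delta(\ell)\,d\ell=I_\rho(T). \tag{13}$$
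Theorem 1 applies to $\rho$ by Lemma 1.

If $\chi<0$, use the decision $q=k(\phi_{\ell-}(\lambda_*),\cdot)$. Then (2) and Lemma 7 give $i_\rho(\ell)\le Ce^{-c\ell}$.

If $\chi=0$, then $I_\rho(T)\sim\varsigma\sqrt{2T/\pi}$ by (9) and Lemma 6. A monotone function whose integral is asymptotic to $b\sqrt T$ is itself asymptotic to $b/(2\sqrt T)$ [4, Theorem 1.7.2]. This gives the claim for $\Delta$. For $\delta$, fix $n\ge2$ with $c_0\sqrt n\ge2$. By (13) and (10),
$$(n-1)\ell\,\delta(\ell)\ge R_\rho(n\ell)-R_\rho(\ell)\ge(1-o(1))\,\varsigma\sqrt{2\ell/\pi}.$$

If $\chi>0$, Theorem 1 and Lemma 6 give, for every regular $\eta$,
$$\lim_{T\to\infty}\frac{I_\eta(T)}T=\chi,\qquad\liminf_{T\to\infty}\frac{R_\eta(T)}T\ge c_0\chi. \tag{14}$$
The claims about windows follow from (13) and monotonicity.

Finally, consider a scalar control with mesh $h$. Let $\tau=h\lceil T_1/h\rceil$ and $A=\{T_2>\tau\}$. The intensity equals $\lambda_*$ before $T_1$, so $P(A)\ge e^{-(\lambda_*+\beta y_1)h}$.

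Condition on $A$, $\tau$ and $Y_1$. Then $T_1$ has a bounded density on $(\tau-h,\tau)$, and
$$\lambda_\tau=\phi^0_{\tau-T_1}(\lambda_*+\beta Y_1).$$
The derivative of this expression in $T_1$ is positive and bounded away from zero. So the conditional law $\eta$ of $\lambda_\tau$ is regular. After $\tau$, the control is a predictable functional of the later increments of $U$. Its conditional loss up to time $T\ge\tau$ is therefore at least $R_\eta(T-\tau)$.

By (14) and Fatou's lemma, the long-run loss is at least $e^{-(\lambda_*+\beta y_1)h}c_0\chi$. A control with mesh $h$ also has mesh $h/n$ for every integer $n\ge1$, so the exponential factor can be removed. The same argument with $I_\eta$ applies to full controls. ∎

## 6 Application: The role of intensity-dependent jump sizes

It remains to see which signs of $\chi$ occur. In the following example, every event raises the intensity, and the intensity decays between events. The jump sizes hold it near a level at which $\mu$ is increasing.

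**Example 1** (Two jump sizes). Let $n\ge100$, $\lambda_*=n$ and $\beta=1/n$. Write $x=n+1+s$ with $s\ge-1$, and set
$$\mu(x)=-(1+s)(1+2e^{-2s}),\qquad\nu(x,\{6\})=1-\nu(x,\{1\})=\max\Big\{\frac{2(1-s)}5,\frac1{10}\Big\}.$$
Assumption 1 holds with $m(\{6\})=1/10$, $m(\{1\})=9/10$ and $\kappa=1/2$.

**Theorem 3** (The sign of the exponent).

1. *Under Assumption 1, if $\nu(x,\cdot)$ does not depend on $x$, then $\chi<0$.*
2. *In Example 1, $1-850/n\le\chi\le1$. In particular, $\chi>0$ for $n>850$.*
3. *There is a process satisfying Assumption 1, with jump sizes in $\{1,6\}$, for which $\chi=0$.*

*Proof.* 1. Construct the intensities $\lambda^x$, started at the points $x\in D$, from one Poisson measure with intensity $dt\,dv\,m(dy)$. An atom $(t,v,y)$ is an event for $\lambda^x$ when $0\le v\le\lambda^x_{t-}$. Since the jumps are positive, $x\mapsto\lambda^x_t$ is non-decreasing.

For fixed $x$, almost surely no atom satisfies $v=\lambda^x_{t-}$. All sufficiently close starting points then have the same events up to time $t$, so $\partial_x\lambda^x_t=e^{S_t}$. The integral of the derivative of a non-decreasing function is at most its increment. By (6), Jensen's inequality, Fubini's theorem and (5),
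$$e^{\chi t-C}\le\int_{\lambda_*}^{\lambda_*+1}E_x[e^{S_t}]\,dx\le E_{\lambda_*+1}[\lambda_t]-E_{\lambda_*}[\lambda_t]\le Ce^{-ct}.$$
Hence $\chi<0$.

2. Put $v(s)=-\mu(x)$, and let $\bar y(s)=\max\{3-2s,3/2\}$ be the mean jump size. We have $\mu'(x)=2(1+2s)e^{-2s}-1$. Since $s\ge-1$,
$$0\le1-\mu'(x)=8s^2\int_0^1te^{-2st}\,dt\le2(e^2+1)s^2\le17s^2. \tag{15}$$
Thus $v(s)+s$ is non-decreasing, and it equals $3$ at $s=0$. For $s\le3/4$, this gives
$$s(\bar y-v)=s(3-s-v)-s^2\le-s^2.$$
For $s\ge3/4$, we have $v\ge\max\{3-s,1+s\}\ge3/2+s/2$. In both cases, $2s(\bar y-v)\le-s^2$.

Let $V(x)=s^2$. Using $\bar y\le5$, $Y_i^2\le36$ and $n\ge100$, we find
$$\begin{aligned}\mathcal AV&\le2s(\bar y-v)+\frac{2s(1+s)\bar y}n+\frac{36(n+1+s)}{n^2}\\&\le-s^2+\frac{15s^2+5}n+\frac{s^2+37}n\ =\ -\Big(1-\frac{16}n\Big)s^2+\frac{42}n .\end{aligned}$$
Apply Dynkin's formula with localization, average over time, and use (5). This gives $\int s^2\,d\rho\le42/(n-16)\le50/n$. The claim follows from (15).

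3. Take Example 1 with $n=1000$, and replace $f$ by $1-\vartheta+\vartheta f$, where $0\le\vartheta\le1$. Assumption 1 holds with constants independent of $\vartheta$. Let $\chi_\vartheta$ be the exponent. By parts 1 and 2, $\chi_0<0<\chi_1$.

For fixed $T$, the variable $S_T$ is a bounded functional of $U$ that does not involve $\vartheta$. The likelihood (7) is continuous in $\vartheta$, so $E^\vartheta_{\lambda_*}[S_T]$ is continuous by Scheffé's lemma. By (6) and the uniformity in Lemma 1, $E^\vartheta_{\lambda_*}[S_T]/T\to\chi_\vartheta$ uniformly in $\vartheta$. Hence $\chi_\vartheta$ is continuous and vanishes at some $\vartheta\in(0,1)$. ∎
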